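\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\K}{\mathbf K}
\newcommand{\mL}{\mathscr L}
\newcommand{\mT}{\mathscr T}
\newcommand{\mE}{\mathscr E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Dimension-free convergence of semidefinite approximations of semi-infinite systems of convex polynomial inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo and Sun approximated a compact set $\K=\{x\in\RR^m\mid p(x,y)\ge0\ \forall y\in S\}$, with $-p$ convex in $x$, by semidefinitely representable sets $\Lambda_{r,t}$. They proved convergence without a rate in $r$. We show that, relative to a coefficient norm of the data, their sets converge at a polynomial rate which does not depend on $m$. After one linear inequality is added, the worst error over all dimensions has exact order $1/r$. When $r$ is large compared with $m$, the worst error has exact order $(m/r)^4$, with constants depending only on the degree. In contrast, the simplified hierarchy proposed by Guo and Sun needs $r=\Omega(m)$ to reach a fixed accuracy. The upper bounds follow from approximate Jensen inequalities for pseudo-moments. The lower bounds use convex quartics on which sums of squares of degree linear in $m$ fail.
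\end{abstract}

\section{Introduction}

Let $p\in\RR[x,y]$, where $x=(x_1,\dots,x_m)$ and $y=(y_1,\dots,y_n)$, and let $G\subset\RR[y]$ be finite. This paper is about the set
\[
\K:=\{x\in\RR^m\mid p(x,y)\ge0\ \ \forall y\in S\},\qquad S:=\{y\in\RR^n\mid g(y)\ge0\ \ \forall g\in G\},
\]
when $-p(\cdot,y)$ is convex for each $y\in S$. A set is \emph{semidefinitely representable} if it is a projection of the solution set of a linear matrix inequality. Convex semialgebraic sets need not have this property \cite{Sche}, so one looks for approximations that do.

Suppose that $\|x\|_2\le\tau$ on $\K$. Put $\Theta_l:=\sum_i(x_i/\tau)^{2l}$ and $d:=\deg_xp$, and let $Q_t(G)$ be the quadratic module of $G$ truncated at degree $2t$. For $2r\ge d$ and $1\le j\le r$, define
\begin{equation}\label{eq:Lambda}
\Lambda^j_{r,t}:=\left\{(\mL(x_1),\dots,\mL(x_m))\ \middle|\
\begin{aligned}
&\mL\in(\RR[x]_{2r})^*,\ \ \mL(1)=1,\ \ \mL(q^2)\ge0\ \ \forall q\in\RR[x]_r,\\
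&\mL(\Theta_l)\le1\ \ (j\le l\le r),\ \ \mL(p(x,y))\in Q_t(G)
\end{aligned}\right\}.
\end{equation}
The sets $\Lambda_{r,t}$ of Guo and Sun \cite{GS} are the case $j=\lceil d/2\rceil$. Their main result \cite[Theorem 3.7]{GS} says that $\Lambda_{r,t}\to\K$ under the Slater and Archimedean conditions. The order $r(\eps)$ needed for accuracy $\eps$ is not estimated, and it depends on $m$. They also note that the simplified sets with $j=r$ have the same limit \cite[Remark 3.8]{GS}. They use this simplification for the problem
\[
(\mathbf P)\qquad f^*:=\min_{x\in\K}f(x),\qquad f\in\RR[x]\text{ convex}.
\]

Later work treats fractional objectives \cite{GJ}, rates for s.o.s-convex data \cite{GZ}, nonconvex systems \cite{HKN}, and classes of polynomials for which a Jensen inequality holds exactly \cite{GGL}. For general convex data, the best information on the index $r$ comes from results on arbitrary nonnegative polynomials. High degree perturbations were made effective in \cite{KMS}. Gribling, de Klerk and Vera \cite{GKV} obtained sum of squares approximations with coefficient error $O(m^3r^{-2}\log^3r)$. Blomenhofer et al.\ \cite{B+} announced the rate $C_{m,d}\,r^{-4}$ for Lasserre's hierarchy on the cube, together with nonconvex examples that attain it. The exponent $4$ in fixed dimension is thus due to them. Their constant depends on $m$ in an unspecified way. Convex polynomials that are nonnegative but not sums of squares were found in \cite{Ble,Sau}.

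Measure the distance from points of $\Lambda^j_{r,t}$ to $\K$ in units of $\tau\kappa_1$. Here $\kappa_1$, defined in \eqref{eq:kappa}, is a coefficient norm of $p$ divided by the Slater margin. For even $d\ge4$ and $m,r$ above a constant, Theorems \ref{th:main} and \ref{th:lower} give the following bounds on the worst error. All omitted constants depend only on $d$.
\[
\begin{array}{c|c|c}
 &\text{upper bound}&\text{lower bound}\\\hline
j=1&\min\{r^{-1},(m/r)^4\}&\min\{r^{-1},mr^{-2},(m/r)^4\}\\
2\le j\le d&\min\{r^{-3/(2j+1)},(m/r)^4\}&\min\{r^{-4/(2j+1)},(m/r)^4\}\\
j=r&\min\{1,(m/r)^4\}&\min\{1,(m/r)^4\}
\end{array}
\]
The contributions are as follows.
\begin{enumerate}
\item[(i)] The order $r(\eps)$ in the theorem of Guo and Sun can be taken polynomial in $1/\eps$ and \emph{independent of $m$}. With the additional inequality $\mL(\Theta_1)\le1$, the dimension-free rate is $1/r$ in every degree, and this is optimal.
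\item[(ii)] For $r\ge m^{3/2}$, each of these hierarchies has worst error of exact order $(m/r)^4$, jointly in $m$ and $r$.
\item[(iii)] The constraints dropped in the simplified hierarchy decide between polynomial and exponential size. Without them, a fixed accuracy requires $r=\Omega(m)$, already for convex quartics.
\end{enumerate}

Section \ref{sec:pre} lists the results that we quote. Section \ref{sec:main} proves the bounds in the table, and Section \ref{sec:opt} applies them to $(\mathbf P)$.

\section{Notation and Preliminaries}\label{sec:pre}

We write $C$ for absolute constants and $C_d$ for constants depending only on $d$. Their values may change from line to line. The Euclidean unit ball is $\mathbf B$. For $f=\sum f_\alpha x^\alpha$, let $\|f\|_1:=\sum|f_\alpha|$ and $\|f\|_\infty:=\max_{[-1,1]^m}|f|$. If $\deg f\le d$, $0\le l\le d$ and $x\in[-3,3]^m$, then
\begin{equation}\label{eq:der}
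|D^lf(x)[v_1,\dots,v_l]|\le C_d\|f\|_\infty\|v_1\|_\infty\cdots\|v_l\|_\infty .
\end{equation}
Indeed, if $\|v_i\|_\infty=1$, then $s\mapsto f(s_0x+\sum s_iv_i)$ is a polynomial in at most $d+1$ variables, bounded by $\|f\|_\infty$ for $\|s\|_\infty\le1/(d+3)$. In particular, $\|f\|_\infty\le\|f\|_1\le C_dm^d\|f\|_\infty$.

A linear functional on $\RR[x]_{2r}$ is \emph{positive} if it is nonnegative on sums of squares (s.o.s). We abbreviate $\mL(x):=(\mL(x_1),\dots,\mL(x_m))$. Let $\mathcal M_r$ be the set of positive $\mL$ with $\mL(1)=1$ and $\mL(\sum x_i^{2r})\le1$.

\begin{lemma}[{\cite[Lemmas 4.1 and 4.3]{LN}}]\label{lem:LN}
If $\mL\in\mathcal M_r$, then $|\mL(x^\alpha)|\le1$ for all $|\alpha|\le2r$.
\end{lemma}

A polynomial is \emph{s.o.s-convex} if its Hessian equals $H^TH$ for a polynomial matrix $H$.

\begin{theorem}[{\cite[Theorem 2.6]{Las}}]\label{th:sosJ}
If $f\in\RR[x]_{2r}$ is s.o.s-convex and $\mL$ is positive with $\mL(1)=1$, then $f(\mL(x))\le\mL(f)$.
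\end{theorem}

\begin{theorem}[\cite{Gri,Scho}]\label{th:xor}
For each integer $\Delta\ge1$ there is $\beta\in(0,1)$ with the following property. Choose three-element sets $I_1,\dots,I_{\Delta k}\subseteq\{1,\dots,k\}$ and signs $\varsigma_1,\dots,\varsigma_{\Delta k}$ independently and uniformly. With probability tending to $1$ as $k\to\infty$, there is a linear functional $\mE$ on the functions of degree at most $2\lceil\beta k\rceil$ on $\{\pm1\}^k$ such that
\[
\mE(1)=1,\qquad\mE(q^2)\ge0\ \ (\deg q\le\lceil\beta k\rceil),\qquad\mE\Big(\varsigma_l\prod_{i\in I_l}w_i\Big)=1\ \ \text{for all }l.
\]
\end{theorem}

The next result is announced in \cite{B+} with a formal Lean proof. We use it only for the rate in $t$.

\begin{theorem}[{\cite[Theorem 2.2]{B+}}]\label{th:put}
Let $G$ generate an Archimedean quadratic module, and let $\psi\ge0$ on $S\neq\emptyset$. There is $c=c(\psi,G)$ such that $\psi+ct^{-2}\log^4t\in Q_t(G)$ for all large $t$.
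\end{theorem}

On the torus $\mathbb T^m=(\RR/2\pi\mathbb Z)^m$, integrals refer to the normalized Haar measure, and we put
\[
X:=(2\sin\theta_1,\dots,2\sin\theta_m).
\]
The \emph{spectrum} of a trigonometric polynomial $P=\sum c_\omega e^{\ii\omega\cdot\theta}$ is $\{\omega\mid c_\omega\ne0\}$. Its degree is the largest value of $|\omega|:=\sum|\omega_i|$ on the spectrum. A sum of terms $|P|^2$ with $\deg P\le N$ is an \emph{s.o.s of order $N$}. By the Fej\'er--Riesz theorem, a nonnegative univariate trigonometric polynomial of degree $N$ equals $|P|^2$ for some $P$ with spectrum in $\{0,\dots,N\}$.

\section{Approximate semidefinite representations of $\K$}\label{sec:main}

\subsection{Approximate Jensen inequalities}

We first move from $\RR^m$ to the torus.

\begin{lemma}\label{lem:torus}
Let $\mL\in\mathcal M_r$, let $\Omega\subset\mathbb Z^m$ satisfy $|\omega|\le N$ for all $\omega\in\Omega$, and put $\delta:=25^N|\Omega|2^{-r}$. There is a linear functional $\mT$ on the real trigonometric polynomials such that $\mT(1)=1$, $\mT(|P|^2)\ge0$ whenever $P$ has spectrum in $\Omega$, and
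\[
|\mT(f(X))-\mL(f)|\le2^{1+\deg f}\,\delta\,\|f\|_1\qquad(f\in\RR[x]_{2r}).
\]
\end{lemma}

\begin{proof}
Extend $\mL$ to complex power series by discarding all terms of degree above $2r$. The norm $[g]:=\sum|g_\alpha|2^{|\alpha|}$ is submultiplicative, and $[\arcsin(x_i/2)]=\pi/2<\log5$. Let $\widetilde P$ be the series obtained from $P$ by substituting $\theta_i=\arcsin(x_i/2)$.

Suppose that $P$ has spectrum in $\Omega$. Then $g:=\widetilde P$ satisfies $[g]^2\le25^N|\Omega|\int|P|^2$. Let $g'$ be the part of $g$ of degree at most $r$. The series $g\bar g-g'\bar g'$ consists of products of terms of $g$ and $\bar g$ whose total degree exceeds $r$. Hence its $\|\cdot\|_1$-norm is at most $2^{-r}[g]^2$. Since $\mL(g'\bar g')\ge0$, Lemma \ref{lem:LN} gives $\mL(g\bar g)\ge-\delta\int|P|^2$.

Now set $\mT(P):=(\mL(\widetilde P)+\delta\int P)/(1+\delta)$. The last assertion holds because the substitution turns $f(X)$ into $f$.
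\end{proof}

We use two kernels, in the spirit of the polynomial kernel method \cite{FF,LS}. The first one localizes all coordinates at once.

\begin{lemma}\label{lem:ker1}
For $N\ge2m$ there is a probability density $\Phi$ on $\mathbb T^m\cong[-\pi,\pi)^m$ that is an s.o.s of order $N$, is invariant under permutations and sign changes of the coordinates, and satisfies $\int\|\xi\|_\infty^4\Phi(\xi)\,d\xi\le C(m/N)^4$.
\end{lemma}

\begin{proof}
Fix a real even $\varphi\in C_c^\infty(-1,1)$ of $L^2$-norm one. Let $\psi$ be its unitary Fourier transform, and put $a:=\int s^2\psi(s)^2ds$. Fix a smooth $\chi:\RR\to[0,1]$ that equals $1$ on $(-\infty,2a]$ and $0$ on $[4a,\infty)$. On $\RR^m$ put $\Psi(\zeta):=\prod\psi(\zeta_i)$ and $\chi_m(\zeta):=\chi(\|\zeta\|_2^2/m)$. Let $g$ be the inverse Fourier transform of $\chi_m\Psi$. By Markov's inequality, $1/2\le\int g^2\le1$.

The inverse transform of $\Psi$ vanishes outside $[-1,1]^m$, and $\partial_i\chi_m$ and $\partial_i^2\chi_m$ are bounded independently of $m$. Plancherel's theorem therefore gives
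\[
\int\|\xi\|_\infty^4g^2\le1+\sum_i\int\big(\partial_i^2((1-\chi_m)\Psi)\big)^2
\le1+C\sum_i\sum_{l=0}^2\int_{\|\zeta\|_2^2\ge2am}(\partial_i^l\Psi)^2 .
\]
Up to a constant factor, $(\partial_i^l\Psi)^2$ is a product probability density under which $\zeta_{i'}^2-a$ has mean zero for $i'\ne i$. So $\int(\|\zeta\|_2^2-am)^2(\partial_i^l\Psi)^2\le Cm$, and each of the last integrals is at most $C/m$. Thus $\int\|\xi\|_\infty^4g^2\le C$.

Let $\xi$ have density $g^2/\int g^2$. Put $h:=4\sqrt a\,m/N$, and let $\Phi$ be the density of $h\xi$ modulo $2\pi$. The symmetry and the moment bound are clear. Comparing Fourier coefficients shows that
\[
\Phi(\theta)\int g^2=\int_{[0,h)^m}\Big|\sum_{\omega\in\mathbb Z^m}(\chi_m\Psi)(\zeta+h\omega)e^{\ii\omega\cdot\theta}\Big|^2d\zeta .
\]
On the support of $\chi_m$ we have $\sum|\zeta_i|\le2\sqrt a\,m$. Hence only $|\omega|\le N/2+m\le N$ occur, and $\Phi$ is an s.o.s of order $N$.
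\end{proof}

The second kernel is univariate and makes no error where $\sin\theta=0$. The median trick in its proof is standard in phase and amplitude estimation, cf.\ \cite{BHMT}.

\begin{lemma}\label{lem:ker2}
For each integer $\nu\ge1$ there are finitely many nonnegative trigonometric polynomials $\Phi^\nu_z$ of degree at most $27(\nu-1)$, and real numbers $c_z$, such that $\sum_z\Phi^\nu_z=1$ and
\[
\sum_z\Phi^\nu_z(\theta)(\sin\theta-c_z)^4\le C\min\{\nu^{-4},\nu^{-2}\sin^2\theta\}.
\]
\end{lemma}

\begin{proof}
For $\nu=1$ take the constant $1$ and $c_z=0$. For $\nu\ge2$ take the nodes $\theta_l=\pi l/\nu$, $0\le l<2\nu$. The Fej\'er polynomials
\[
\frac{\sin^2\nu\theta}{4\nu^2\sin^2((\theta-\theta_l)/2)}
\]
have degree $2\nu-1\le3(\nu-1)$ and sum $1$. Draw nine nodes independently with these probabilities. Let $\Phi^\nu_z(\theta)$ be the probability of the outcome $z$, and let $c_z$ be the median of the nine sines.

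Let $D$ be the distance from $\theta$ to the nearest node. Since $0$ and $\pi$ are nodes, $D\le\frac\pi2\min\{1/\nu,|\sin\theta|\}$. A node at distance $s>D$ has $s\ge\pi/(2\nu)$ and probability at most $CD^2/s^2$. So for $s\ge D$, one draw lands farther than $s$ from $\theta$ with probability at most $C(\nu D)^2\min\{1,(\nu s)^{-1}\}$. If $|c_z-\sin\theta|>s$, then at least five draws do so. The sum in the statement is therefore at most
\[
D^4+C(\nu D)^2\int_0^\infty s^3\min\{1,(\nu s)^{-5}\}\,ds\le CD^2\nu^{-2}.\qedhere
\]
\end{proof}

The next proof conditions a pseudo-moment functional by reweighting it with squares, as in \cite{BRS,BKS}. As in the proof of Theorem \ref{th:sosJ}, the Hessian supplies the sums of squares.

\begin{theorem}\label{th:J}
Let $4\le d\le2r$, let $f\in\RR[x]_d$ be convex, and let $\mL\in\mathcal M_r$.
\begin{enumerate}
\item[\upshape(i)] If $\mL(\sum x_i^{2j})\le1$ for some $1\le j\le\min\{d,r\}$, then $f(\mL(x))-\mL(f)\le C_d\|f\|_1\,r^{-3/(2j+1)}$.
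\item[\upshape(ii)] If $r\ge C_dm$, then $f(\mL(x))-\mL(f)\le C_d\|f\|_\infty\,(m/r)^4$.
\end{enumerate}
\end{theorem}

\begin{proof}
Subtract from $f$ its tangent plane at $\mL(x)\in[-1,1]^m$. This multiplies either norm by at most $C_d$. So it suffices to bound $\mL(f)$ from below when $f$ is convex and nonnegative. Put $N:=\lfloor r/9\rfloor$.

\medskip
(i) By Lemma \ref{lem:LN} we may assume that $r$ is large in terms of $d$. Let $\sigma_i:=\mL(x_i^{2j})$. By the Cauchy--Schwarz inequality, $l\mapsto\mL(x_i^{2l})$ is log-convex, so $\mL(x_i^{2l})\le\sigma_i^{l/j}$ for $1\le l\le j$.

If $\sigma_i<r^{-2j}$, then $|\mL(x_ix^\alpha)|\le\mL(x_i^2)^{1/2}\le1/r$ for $|\alpha|<d$. Set all such variables to zero in $f$. This preserves convexity and nonnegativity, and it changes $\mL(f)$ by at most $\|f\|_1/r$. Hence we may assume that $\sigma_i\ge r^{-2j}$ for all $i$, and so $m\le r^{2j}$.

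\emph{Conditioning.} Put $\nu_i:=1+\lfloor N\sigma_i/27\rfloor$, so that $\sum27(\nu_i-1)\le N$. Apply Lemma \ref{lem:torus} to
\[
\Omega:=\prod_i\{0,\dots,27(\nu_i-1)\}+\{\omega\mid|\omega|\le d\}.
\]
Here $|\omega|\le N+d$ and $|\Omega|\le2^N(2m+1)^d$, so $\delta$ is exponentially small in $r$. It is therefore enough to bound $\mT(f(X))$. Moreover, $\mT(X_i^{2l})\le2\sigma_i^{l/j}$ for $1\le l\le j$.

For $z=(z_1,\dots,z_m)$ put $\Phi_z:=\prod_i\Phi^{\nu_i}_{z_i}(\theta_i)$, $\mu_z:=\mT(\Phi_z)$ and $\mT_z(P):=\mT(\Phi_zP)/\mu_z$. If $\mu_z=0$, then $\mT(\Phi_zP)=0$ for $\deg P\le d$ by Cauchy--Schwarz, and we omit $z$. Each $\mT_z$ is nonnegative on s.o.s of order $d$, and $\mT=\sum\mu_z\mT_z$ in degrees at most $d$. For each $z$ let $U:=\mT_z(X)\in[-2,2]^m$ and $W:=X-U$. Define
\[
A_i:=\sum_z\mu_z\mT_z(W_i^2),\qquad B_i:=\sum_z\mu_z\mT_z(W_i^4).
\]

\emph{Central moments.} We have $A_i\le\mT(X_i^2)$ and $A_i\le B_i^{1/2}$. For every real $c$, $W_i^4\le8(X_i-c)^4+8(U_i-c)^4$ and $(U_i-c)^4\le\mT_z((X_i-c)^4)$. Hence $\mT_z(W_i^4)\le16\mT_z((X_i-c)^4)$. Take $c=0$ or $c=2c_{z_i}$. Lemma \ref{lem:ker2} and the Fej\'er--Riesz theorem give
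\[
B_i\le C\min\{\mT(X_i^4),\ \nu_i^{-4},\ \nu_i^{-2}\mT(X_i^2)\}.
\]
If $j=1$, then $A_iB_i\le C\sigma_i^2/\nu_i^2\le Cr^{-2}$. If $j\ge2$, then $B_i\le C\min\{\sigma_i^{2/j},(r\sigma_i)^{-4}\}\le Cr^{-4/(2j+1)}$. In both cases
\begin{equation}\label{eq:AB}
A_iB_i\le Cr^{-6/(2j+1)} .
\end{equation}
Write a monomial of degree between $3$ and $d$ as $W^\alpha=W_aW_bW_cW^{\alpha'}$ with $A_a\le\min\{A_b,A_c\}$. Each $16-W_i^2$ is an s.o.s of order one. So Cauchy--Schwarz gives
\[
|\mT_z(W^\alpha)|\le4^d\,\mT_z(W_a^2)^{1/2}\,\mT_z(W_b^4)^{1/4}\,\mT_z(W_c^4)^{1/4}.
\]
By H\"older's inequality and \eqref{eq:AB},
\begin{equation}\label{eq:third}
\sum_z\mu_z|\mT_z(W^\alpha)|\le4^d(A_bB_b)^{1/4}(A_cB_c)^{1/4}\le C_d\,r^{-3/(2j+1)} .
\end{equation}

Finally, expand $f(X)$ at $U$ and apply $\mT_z$. The constant term is nonnegative and the linear term contributes zero. The quadratic term is an s.o.s of order one, because $f$ is convex. Expand each monomial of $f$ separately and use $\|U\|_\infty\le2$ and \eqref{eq:third}. The remaining terms, averaged over $z$, then have absolute value at most $C_d\|f\|_1r^{-3/(2j+1)}$.

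\medskip
(ii) Apply Lemma \ref{lem:torus} to $\Omega=\{|\omega|\le N\}$. We have $|\Omega|\le2^N\sum_{\omega}2^{-|\omega|}=2^N3^m\le6^N$, so $\delta\le3^{-N}$. Since $\|f\|_1\le C_dr^d\|f\|_\infty$, it is again enough to bound $\mT(f(X))$.

Take $\Phi$ from Lemma \ref{lem:ker1}, of order $\lfloor N/(d+1)\rfloor$. Then $\mT\big(\prod_{l=0}^d\Phi(\phi_l-\theta)\big)$ is a probability density in $(\phi_0,\dots,\phi_d)\in(\mathbb T^m)^{d+1}$. Let $\EE$ be the corresponding expectation. Since $r\ge C_dm$, we have $\lambda:=\int\Phi(\xi)\cos\xi_1\,d\xi\ge2/3$. Put
\[
Z_l:=2\lambda^{-1}\sin\phi_l\in[-3,3]^m,\qquad U:=\EE[Z_1\mid\phi_0],\qquad W_l:=Z_l-U\quad(l\ge1),
\]
where the sine is taken coordinatewise.

By translation invariance and $\mT(1)=1$, the difference $\phi_l-\phi_0$ has the law of the difference of two independent samples from $\Phi$. Since $W_l=Z_l-Z_0-\EE[Z_1-Z_0\mid\phi_0]$, it follows that
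\begin{equation}\label{eq:W}
\EE\|W_l\|_\infty^4\le C_d(m/r)^4,\qquad\|W_l\|_\infty\le6 .
\end{equation}
The symmetry of $\Phi$ gives $\int W_l\,\Phi(\phi_l-\theta)\,d\phi_l=X-U$. Insert this into the Taylor expansion of $f(X)$ at $U$, integrate against $\Phi(\phi_0-\theta)$, and apply $\mT$. We obtain
\[
\mT(f(X))=\sum_{l=0}^d\frac1{l!}\,\EE\,D^lf(U)[W_1,\dots,W_l].
\]
The term $l=0$ is nonnegative and the term $l=1$ vanishes. By \eqref{eq:der} and \eqref{eq:W}, the terms with $l\ge4$ are at most $C_d\|f\|_\infty(m/r)^4$ in absolute value. Up to an error of the same size, the terms $l=2,3$ add up to half of
\[
\EE\,D^2f\big(U+\tfrac13W_3\big)[W_1,W_2]
=\iint\mT\Big(\Phi(\phi_0-\theta)\Phi(\phi_3-\theta)\,D^2f\big(U+\tfrac13W_3\big)[X-U,X-U]\Big)d\phi_0\,d\phi_3 .
\]
For fixed $\phi_0$ and $\phi_3$, the Hessian here is a constant positive semidefinite matrix. So the argument of $\mT$ is an s.o.s of order $N$, and the integral is nonnegative.
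\end{proof}

\subsection{Convex quartics that violate Jensen's inequality}

Let $\eta:=1/100$. For $M=\Delta k$ triples and signs as in Theorem \ref{th:xor}, and for $w\in\RR^k$, put
\[
F_2:=\frac1k\|w\|_2^2+\frac1M\sum_l\|w_{I_l}\|_2^2,\qquad
F_3:=\frac1M\sum_l\varsigma_l\prod_{i\in I_l}w_i,\qquad
F_4:=\frac1M\sum_l\|w_{I_l}\|_2^4,
\]
where $w_I=(w_i)_{i\in I}$. For $s\in\RR$ let
\[
F^{(s)}:=\eta s^2F_2-sF_3+\eta F_4 .
\]
Note that $\|F_2\|_1=4$, $\|F_3\|_1\le1$ and $\|F_4\|_1=9$. On $\{\pm1\}^k$ we have $F_2=4$ and $F_4=9$. The next proof separates light and heavy pairs, following Kahn and Szemer\'edi \cite{FKS}.

\begin{lemma}\label{lem:convex}
There is an absolute constant $\Delta$ such that, for all large $k$, some choice of triples and signs admits a functional $\mE$ as in Theorem \ref{th:xor} and makes $F^{(s)}$ convex and nonnegative on $\RR^k$ for every $s\in\RR$.
\end{lemma}

\begin{proof}
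Put $\eps:=\eta^2/4$ and $\beta_0:=(\eps^2/(3e))^2$, and take $\Delta$ large in terms of $\eps$. The form $\Gamma:=M\,D^3F_3$ is given by $\Gamma(w,v,v')=\sum_l\varsigma_l\sum w_av_bv'_c$, where $(a,b,c)$ runs over the orderings of $I_l$. Consider two properties.
\begin{enumerate}
\item[(a)] $|\Gamma|\le18\sqrt\Delta\,k$ on $([-1,1]^k)^3$.
\item[(b)] Every set $J$ with $|J|\le\beta_0k$ contains two or more points of at most $\eps^2\Delta|J|$ triples.
\end{enumerate}
By Hoeffding's inequality at the vertices, (a) fails with probability at most $2\cdot8^ke^{-9k/2}$. For $|J|=i$, the count in (b) is binomial with mean at most $3\Delta i^2/k$. It exceeds $\eps^2\Delta i$ with probability at most $(3ei/(\eps^2k))^{\eps^2\Delta i}\le(i/k)^{2i}$, provided $\eps^2\Delta\ge4$. There are at most $(ek/i)^i$ such sets. So (b) fails with probability at most $\sum_{i\ge1}(e\beta_0)^i<1/4$. For large $k$ we can thus fix an instance that satisfies (a) and (b) and admits $\mE$.

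We claim that
\begin{equation}\label{eq:spec}
|D^2F_3(w)[v,v]|=|\Gamma(w,v,v)|/M\le\eta^2\|w\|_\infty F_2(v).
\end{equation}
Normalize $\|w\|_\infty=1$ and $\|v\|_2^2=k$. Let $\vartheta:=\beta_0^{-1/2}$ and $J:=\{i\mid|v_i|>\vartheta\}$, so that $|J|\le\beta_0k$. Obtain $v'$ from $v$ by replacing all entries of modulus above $\vartheta/\eps$ by zero. By (a), $|\Gamma(w,v',v')|\le18\sqrt\Delta\,k\vartheta^2/\eps^2\le\eps M$.

The difference $|\Gamma(w,v,v)-\Gamma(w,v',v')|$ is at most the sum of $2|v_av_b|$ over all $l$ and all pairs $\{a,b\}\subset I_l$ with $|v_a|>\vartheta/\eps$, labelled so that $|v_a|\ge|v_b|$. If $b\notin J$, then $2|v_av_b|\le2\eps v_a^2$. If $b\in J$, then $2|v_av_b|\le\eps v_a^2+v_b^2/\eps$. Apply (b) to the sets $\{i\in J\mid v_i^2>s\}$ and integrate over $s>0$. This gives
\[
\sum_l\ \sum_{\{a,b\}\subseteq I_l\cap J}\min\{v_a^2,v_b^2\}\le3\eps^2\Delta\|v\|_2^2=3\eps^2M .
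\]
Altogether, $|\Gamma(w,v,v)|\le4\eps M+4\eps\sum_l\|v_{I_l}\|_2^2=\eta^2MF_2(v)$, which proves \eqref{eq:spec}.

Now let $w$ be arbitrary. Write $w=w'+w''$, where $w''$ keeps the entries of modulus above $1/\eta$. By \eqref{eq:spec}, $|D^2F_3(w')[v,v]|\le\eta F_2(v)=\frac\eta2D^2F_2[v,v]$. Since $|w_i''|\le\eta w_i^2$, we also have
\[
|D^2F_3(w'')[v,v]|\le\frac\eta M\sum_l\|w_{I_l}\|_2^2\|v_{I_l}\|_2^2\le\frac\eta4D^2F_4(w)[v,v].
\]
As $D^2F_3(w)$ is linear in $w$, the polynomial $F^{(1)}$ is convex. It is nonnegative because it vanishes at $0$ together with its gradient. Finally, $F^{(s)}(w)=s^4F^{(1)}(w/s)$ for $s\ne0$, and $s=0$ follows by continuity.
\end{proof}

We fix such an instance for each large $k$. The functional $\mE$ satisfies $\mE(F^{(1)})=13\eta-1<0$, but its degree is only linear in $k$. To reach every degree $r\ge k$, we pass to the scale $k/r$. Growth estimates for polynomials were used for a similar purpose by Stengle \cite{Ste}.

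\begin{lemma}\label{lem:ext}
There is an absolute constant $\rho\ge2$ with the following property. Let $j\ge1$, let $r\ge k\ge k_0(j)$, and put $h:=k/(2\rho r)$. Then some positive functional $\mL$ on $\RR[w]_{2r}$ satisfies
\[
\mL(1)=1,\quad\mL(w)=0,\quad\mL\Big(\sum w_i^{2j}\Big)\le kh^{2j},\quad\mL\Big(\sum w_i^{2r}\Big)\le4^{-r},\quad\mL(F^{(h)})\le-\frac{h^4}{32}.
\]
\end{lemma}

\begin{proof}
Let $\rho:=e^{3/\beta}$, $\ell:=\lceil\beta k\rceil$ and $R:=\rho r/k=1/(2h)$. Put
\[
H:=2\eta F_2-F_3+\tfrac32\eta F_4,\qquad Y:=1+\frac1k\sum w_i^{2j}+\sum(w_i/R)^{2r},\qquad V:=H+Y/8 .
\]
On $\{\pm1\}^k$ we have $V=c_0-F_3$ for a constant $c_0\le0.6$. Hence $V\le2$ there, and $\mE(V)\le-0.4$.

\emph{$V$ is not an s.o.s.} Suppose that $V=\|g\|_2^2$ for a vector $g$ of polynomials. Then $\deg g\le r$. Fix $w\in\{\pm1\}^k$ and a real unit vector $v$, and let $q(s):=\langle v,g(sw)\rangle$. For $s\in[-R,R]$ we have $V(sw)\le k(1+s^2)^{j+1}$. So
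\[
\frac{q(s)}{\sqrt k\,(s+\ii)^{j+1}}
\]
has modulus at most $1$ on $[-R,R]$. On the upper semicircle $|s|=R$ we have $|s+\ii|^2\ge1+R^2$. There Bernstein's growth inequality bounds the modulus by $(1+\sqrt2)^r\le e^r$.

In the upper half-disc, the harmonic measure of the semicircle at $s$ is $\frac2\pi\arg\frac{R+s}{R-s}\le2|s|/R$. The two-constants theorem and complex conjugation give
\[
|q(s)|\le\sqrt k\,(1+\rho)^{j+1}e^{2k}\qquad(|s|=\rho).
\]
Let $g'$ be the part of $g$ of degree at most $\ell$. Cauchy's estimates now yield
\[
\|g(w)-g'(w)\|_2\le\sqrt k\,(1+\rho)^{j+1}e^{2k}\rho^{-\ell}\le\sqrt k\,(1+\rho)^{j+1}e^{-k}.
\]
Thus the function $V-\|g'\|_2^2$ on $\{\pm1\}^k$ is uniformly $O_j(\sqrt k\,e^{-k})$, and so are its $2^k$ multilinear coefficients. It has degree at most $2\ell$, and $|\mE|\le1$ on monomials by Cauchy--Schwarz. Therefore $\mE(V)\ge-O_j(\sqrt k\,(2/e)^k)$. For large $k$ this contradicts $\mE(V)\le-0.4$.

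\emph{Construction of $\mL$.} The s.o.s cone in $\RR[w]_{2r}$ is closed, so some positive $\mL_0$ has $\mL_0(V)<0$. After adding a small multiple of the evaluation at $0$ and rescaling, we may assume $\mL_0(Y)=1$. Then
\[
\mL_0(H)<-1/8,\qquad\mL_0(1)\le1,\qquad\mL_0\Big(\sum w_i^{2j}\Big)\le k,\qquad\mL_0\Big(\sum w_i^{2r}\Big)\le R^{2r}.
\]
Add a further multiple of the evaluation at $0$ to get $\mL_0(1)=1$. Define
\[
\mL(q):=\tfrac13\mL_0(q(hw))+\tfrac23\mL_0(q(-hw/2)).
\]
On forms of degrees $1,2,3,4$, this is $\mL_0$ multiplied by $0$, $h^2/2$, $h^3/4$, $3h^4/8$ respectively. Hence $\mL(w)=0$ and $\mL(F^{(h)})=h^4\mL_0(H)/4$. The two moment bounds are immediate.
\end{proof}

\subsection{Convergence rates}

\begin{assumption}\label{ass}
The set $S$ is nonempty and compact, $-p(\cdot,y)$ is convex for every $y\in S$, $\K\subseteq\tau\mathbf B$, and there is a point $u_0$ with $\gamma:=\min_{y\in S}p(u_0,y)>0$.
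\end{assumption}

These are the hypotheses of \cite[Theorem 3.7]{GS}. For $\bullet\in\{1,\infty\}$ define
\begin{equation}\label{eq:kappa}
\kappa_\bullet:=\frac1\gamma\sup_{y\in S}\ \inf\big\{\|f(\tau x)\|_\bullet\ \big|\ f\in\RR[x]_d\text{ is convex and }-p(\cdot,y)-f\text{ is s.o.s-convex}\big\}.
\end{equation}
Then $\kappa_\infty\le\kappa_1\le\gamma^{-1}\max_{y\in S}\|p(\tau x,y)\|_1$. Both numbers vanish for s.o.s-convex data. This covers $d\le3$, so we assume $d\ge4$.

\begin{theorem}\label{th:main}
Let Assumption \ref{ass} hold, and let $2r\ge d$ and $1\le j\le r$. The inclusions
\begin{equation}\label{eq:incl}
\Lambda^j_{r,t}\ \subseteq\ u_0+(1+\eps)(\K-u_0)\ \subseteq\ \K+2\tau\eps\mathbf B
\end{equation}
hold for all $t$ in each of the following cases:
\begin{enumerate}
\item[\upshape(i)] $j\le d$ and $\eps=C_d\,\kappa_1\,r^{-3/(2j+1)}$, for arbitrary $m$;
\item[\upshape(ii)] $r\ge C_dm$ and $\eps=C_d\,\kappa_\infty\,(m/r)^4$;
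\item[\upshape(iii)] $\eps=2\kappa_1$.
\end{enumerate}
If moreover $G$ generates an Archimedean quadratic module, then for all large $t$
\begin{equation}\label{eq:inner}
u_0+(1-\eps_t)(\K-u_0)\subseteq\Lambda^j_{r,t},\qquad\eps_t=O(t^{-2}\log^4t).
\end{equation}
The constants in \eqref{eq:inner} depend on the system, but not on $r$ or $j$.
\end{theorem}

\begin{proof}
By scaling, let $\tau=1$. Let $u=\mL(x)$ with $\mL$ as in \eqref{eq:Lambda}. Then $\mL\in\mathcal M_r$. Fix $y\in S$ and $f$ as in \eqref{eq:kappa}. Since $\mL(p(x,y))\ge0$, Theorem \ref{th:sosJ} applied to $-p(\cdot,y)-f$ gives
\[
-p(u,y)\le f(u)-\mL(f).
\]
Bound the right side by Theorem \ref{th:J} in cases (i) and (ii), and by Lemma \ref{lem:LN} in case (iii). Taking the infimum over $f$ gives $p(u,y)\ge-\eps\gamma$. By concavity of $p(\cdot,y)$, the point $\bar u:=(u+\eps u_0)/(1+\eps)$ lies in $\K$. This is the first inclusion. The second holds because $\K$ has diameter at most $2\tau$.

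For \eqref{eq:inner}, consider the compact semialgebraic set
\[
\K':=\{(x,s)\mid0\le s\le\gamma,\ p(x,y)\ge s\ \ \forall y\in S\}.
\]
It is a finite union of basic closed sets \cite[Theorem 2.7.2]{BCR}. Add a redundant ball constraint to each of them, and apply Theorem \ref{th:put} to $p(x,y)-s$ on its product with $S$. Then specialize $(x,s)$ in the resulting certificates. We obtain $\eps_t=O(t^{-2}\log^4t)$ such that
\[
p(x,\cdot)-s+\eps_t\gamma\in Q_t(G)\qquad\text{for all }(x,s)\in\K'.
\]
Let $x\in\K$ and $x':=u_0+(1-\eps_t)(x-u_0)$. By concavity, $(x',\eps_t\gamma)\in\K'$, so $p(x',\cdot)\in Q_t(G)$. Hence the evaluation at $x'$ satisfies all conditions in \eqref{eq:Lambda}.
\end{proof}

\begin{theorem}\label{th:lower}
For every even $d\ge4$ there are $c_d>0$ and $m_0$ with the following property. Let $m,r\ge m_0$ and $j\in\{1,\dots,d\}\cup\{r\}$. There is a system in $m$ variables that satisfies Assumption \ref{ass} and the Archimedean condition, with $\deg_xp=d$, $\tau=1$ and $\kappa_1\le3$, and a point $u\in\bigcap_{t\ge2}\Lambda^j_{r,t}$ such that
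\[
\operatorname{dist}(u,\K)\ge c_d\cdot
\begin{cases}
\min\{r^{-1},\,mr^{-2},\,(m/r)^4\},&j=1,\\
\min\{r^{-4/(2j+1)},\,(m/r)^4\},&2\le j\le d,\\
\min\{1,\,(m/r)^4\},&j=r.
\end{cases}
\]
\end{theorem}

\begin{proof}
Put $k:=\min\{m-4,r\}$ if $j\in\{1,r\}$, and $k:=\min\{m-4,\lfloor r^{2j/(2j+1)}\rfloor\}$ otherwise. Write $x=(w,a,b,c,x')$ with $w\in\RR^k$, so that $x_m$ is a coordinate of $x'$. Let $y=(s,\bar y,z)\in\RR\times\RR^m\times\RR$, let $G:=\{1-s^2,\,1-\|\bar y\|_2^2,\,1-z^2\}$, and define
\[
p(x,y):=(1-z^2)\big(a+bs+cs^2-F^{(s)}(w)\big)+z^2\big(1-\bar y^Tx-x_m^d\big).
\]
By Lemma \ref{lem:convex}, $-p(\cdot,y)$ is convex for $y\in S$. The constraints with $z=1$ give $\K\subseteq\mathbf B$. The point with $a=1/2$ and all other coordinates zero has $\gamma=1/2$. The non-affine part of $p(\cdot,y)$ has $\|\cdot\|_1$-norm at most $1+13\eta$, so $\kappa_1\le3$.

Take $h$ and the functional from Lemma \ref{lem:ext}. If $j=r$, apply that lemma with $1$ in place of $j$. Put $\vartheta:=1$ if $j=r$, and $\vartheta:=\min\{1,1/(2kh^{2j})\}$ otherwise. Let $\mL$ be $\vartheta$ times that functional plus $1-\vartheta$ times the evaluation at $0$. Extend $\mL$ to $\RR[x]_{2r}$ by substituting
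\[
a=\eta\mL(F_4),\qquad b=-\mL(F_3),\qquad c=\eta\mL(F_2),\qquad x'=0 .
\]
Lemma \ref{lem:LN} in the variables $2w$ gives $|\mL(w^\alpha)|\le2^{-|\alpha|}$. So these three numbers have modulus at most $1/8$, and $u:=\mL(x)$ lies in $\mathbf B$.

For $j\le l\le r$, the univariate polynomial $w_i^{2j}+w_i^{2r}-w_i^{2l}$ is nonnegative and hence an s.o.s. Therefore $\mL(\Theta_l)\le\frac12+4^{-r}+\frac3{64}\le1$. Moreover,
\[
\mL(p(x,y))=z^2(1-\bar y^Tu)=\tfrac12z^2\big((1-\|\bar y\|_2^2)+(1-\|u\|_2^2)+\|\bar y-u\|_2^2\big)\in Q_2(G).
\]
Thus $u\in\Lambda^j_{r,t}$ for all $t\ge2$.

The linear function $a+bh+ch^2$ is nonnegative on $\K$, because $F^{(h)}\ge0$. At $u$ it equals $\mL(F^{(h)})\le-\vartheta h^4/32$. Hence $\operatorname{dist}(u,\K)\ge\vartheta h^4/64$. For $j=1$ we have $\vartheta h^4=\min\{h^4,h^2/(2k)\}$. In the other cases $\vartheta=1$; for $2\le j\le d$ this follows from the choice of $k$. Substituting $h=k/(2\rho r)$ gives the three bounds.
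\end{proof}

\begin{remark}
(i) For $j=1$, the least order that guarantees the error $\eps\tau\kappa_1$ for all systems of degree $d$, in all dimensions, is $\Theta_d(1/\eps)$. The moment matrix then has size $m^{O_d(1/\eps)}$. For $j=r$, a small fixed error requires $r=\Omega(m)$, and hence a moment matrix of exponential size.

(ii) Since $\Theta_1+\Theta_r-\Theta_l$ can be sharpened to the s.o.s $\frac{r-l}{r-1}\Theta_1+\frac{l-1}{r-1}\Theta_r-\Theta_l$, the constraints with $1<l<r$ follow from those with $l=1$ and $l=r$. So $\Lambda^1_{r,t}$ arises from $\Lambda_{r,t}$ by adding the single inequality $\mL(\Theta_1)\le1$.

(iii) By \eqref{eq:incl}, the set $u_0+(1+\eps)^{-1}(\Lambda^j_{r,t}-u_0)$ is contained in $\K$. In \cite[Theorem 3.7(ii)]{GS}, inner approximations required all the relevant Lagrangians to be s.o.s.
\end{remark}

\subsection{More discussions}

The proof in \cite{GS} represents each Lagrangian as a perturbed sum of squares in all $m$ variables. The proof of Theorem \ref{th:J}(i) instead lets the functional decide where the degree is spent: the variable $x_i$ receives a share proportional to $\mL(x_i^{2j})$. The constraint $\mL(\Theta_j)\le1$ makes these shares summable, and this is why $m$ disappears. Error bounds with little dependence on the dimension are known for relaxations over spheres under other normalizations \cite{BCY,BKS}. Those relaxations impose the sphere equation in all degrees, whereas only two scalar inequalities are used here.

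Two gaps remain. For $2\le j\le d$, we place the optimal dimension-free exponent only between $3/(2j+1)$ and $4/(2j+1)$. For $j=1$, our bounds agree when $r\le m$ and when $r\ge m^{3/2}$, but not in between. Note also that the dimension-free bounds refer to $\kappa_1$. We make no such claim for $\kappa_\infty$.

\section{SDP relaxations of convex semi-infinite polynomial programming}\label{sec:opt}

Consider $(\mathbf P)$, and now let $d:=\max\{4,\deg f,\deg_xp\}\le2r$. Let $f^j_{r,t}$ be the infimum of $\mL(f)$ over the functionals in \eqref{eq:Lambda}. The moment relaxation in \cite[Section 4.1]{GS} is the case $j=r$.

\begin{theorem}
Let Assumption \ref{ass} hold. Put $(E,\bullet):=(C_dr^{-3/(2j+1)},1)$ if $j\le d$, or $(E,\bullet):=(C_d(m/r)^4,\infty)$ if $r\ge C_dm$. For every feasible $\mL$, the point $\bar u:=(\mL(x)+E\kappa_\bullet u_0)/(1+E\kappa_\bullet)$ lies in $\K$, and
\[
f^*\le f(\bar u)\le\mL(f)+E\big(\|f(\tau x)\|_\bullet+\kappa_\bullet(f(u_0)-f^*)\big).
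\]
Under the Archimedean condition, $f^j_{r,t}\le f^*+\eps_t(f(u_0)-f^*)$ for large $t$, with $\eps_t$ as in \eqref{eq:inner}.
\end{theorem}

\begin{proof}
Let $u:=\mL(x)$ and $\eps:=E\kappa_\bullet$. The proof of Theorem \ref{th:main} gives $\bar u\in\K$. By convexity, $(1+\eps)f(\bar u)\le f(u)+\eps f(u_0)$. Since $f(\bar u)\ge f^*$, this yields $f(\bar u)\le f(u)+\eps(f(u_0)-f^*)$. Theorem \ref{th:J} gives $f(u)\le\mL(f)+E\|f(\tau x)\|_\bullet$.

For the last claim, let $x^*$ be a minimizer of $(\mathbf P)$. The evaluation at $(1-\eps_t)x^*+\eps_tu_0$ is feasible by the proof of \eqref{eq:inner}, and convexity bounds its value.
\end{proof}

In Theorem \ref{th:lower}, the linear objective $a+bh+ch^2$ has $f^*=0$ and $f^j_{r,t}\le-\vartheta h^4/32$. So the lower bounds of that theorem also hold for $f^*-f^j_{r,t}$.

\end{document}
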